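# Sparse Covariance Matrices without Sparse Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance matrix may be called sparse because it has few nonzero entries, or because it equals $UU^\top$ for a loading matrix $U$ with few nonzero entries. The paper asks whether the first property implies the second when $U$ may have any number of columns. The answer is negative even for typical matrices close to the identity: for every $\epsilon>0$, a random correlation matrix with a large constant number of nonzero entries per row requires $n^{2-\epsilon}$ nonzero loadings. For rank $r$ and $k$ nonzero entries, we show that the worst case is $r^{3/2}k^{1/2}$, up to a factor $\log^2 r$. When rows have bounded sparsity and a relative error $\eta$ is allowed in operator norm, the worst case is $\exp(\Theta(\eta^{-1/2}))$ loadings per variable.

## 1. Introduction

Sparsity and low rank are combined in two ways in matrix estimation. One can constrain the entries of the matrix, as does the mixed $\ell_1$ and trace norm penalty of (Richard et al., 2012). One can also constrain its factors, as in sparse PCA (Zou et al., 2006) and in the predictor class of Section 4 of (Richard et al., 2012). The covariance model of that paper, made of disjoint blocks $vv^\top$, has both properties. Sparse factors can obviously produce a dense matrix. We study the converse: can every sparse covariance matrix be explained by uncorrelated latent variables with sparse loadings?

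Sparse matrices typically have Cholesky factors with quadratic fill-in (Lipton et al., 1979). This does not decide the question, since every graph Laplacian is factored by a sparse incidence matrix. The smallest possible bound on the supports of the columns of $U$ is called the factor width (Boman et al., 2005). It is at most two for diagonally dominant matrices, and at most the clique number for chordal patterns (Johnston et al., 2024).

On the negative side, the integrality gaps of (Charikar et al., 2009) yield sparse matrices of factor width $n^c$ for a small constant $c>0$. This forces one large column, but does not by itself force a superlinear number of loadings. Quadratic lower bounds on $\|U\|_0$ are proved in (Kumar & Volk, 2019) using subspaces without sparse vectors, whereas the range of a sparse matrix is spanned by its own sparse columns. Their Question 1.4 asks whether a small linear circuit for a positive semidefinite matrix always yields a factor $U$ with a blow-up of exponent less than two.

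In this paper, we prove nearly quadratic lower bounds for matrices with $O(n)$ nonzero entries. To our knowledge, no superlinear bound was known for such matrices. A sparse matrix is its own small circuit, so we also answer the question of Kumar and Volk in the negative, already for circuits of depth one.

Section 2 gives the setup and examples. Section 3 treats random matrices, Section 4 the worst case for given rank and sparsity, and Section 5 approximate factors. Section 6 discusses consequences and limits. The Appendix contains the proof of Proposition 1.

## 2. Setup and motivations

### 2.1. Problem formulation and notations

We write $\|M\|_0$ for the number of nonzero entries of $M$, and $\|M\|_*$, $\|M\|_F$, $\|M\|_{op}$ for its trace, Frobenius and operator norms. The matrix $|M|$ is the entrywise absolute value. The cone of positive semidefinite matrices of order $n$ is $S_n^+$.

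A *Gram factor* of $S\in S_n^+$ is a real matrix $U$, with any number of columns, such that $UU^\top=S$. We study
$$\phi(S)=\min\{\|U\|_0 : UU^\top=S\}$$
and its worst case over all dimensions,
$$\Phi(k,r)=\max\{\phi(S): S\succeq0,\ \|S\|_0\le k,\ \mathrm{rank}(S)\le r\}.$$

Bounds for matrices of full rank transfer to matrices of low rank as follows.

**Lemma 1.** *Let $V$ have $r$ columns with disjoint supports of size $b$, and let $\Sigma\in S_r^+$. Then $\phi(V\Sigma V^\top)=b\,\phi(\Sigma)$.*

*Proof.* The columns of a Gram factor of $V\Sigma V^\top$ lie in the range of $V$. Since $V$ is injective, these factors are exactly the matrices $VU$ with $UU^\top=\Sigma$. Finally, $\|VU\|_0=b\|U\|_0$. $\square$

### 2.2. Main examples

- *Independent blocks* - with $V$ as in Lemma 1 and $n=rb$, the matrix $VV^\top$ is block-diagonal of rank $r$, and $\phi(VV^\top)=n$.

- *Diagonally dominant matrices* - one column per edge and one per vertex give $\phi(S)\le\|S\|_0$. This covers correlation matrices with $d$ off-diagonal entries per row, each of magnitude at most $1/d$.

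- *Weakly coupled blocks* - take $S=V\Sigma V^\top$, where $\Sigma$ correlates each block with $d$ others. With random signs, correlations of order $1/\sqrt d$ are compatible with positivity. This is the subject of the next section.

## 3. Typical matrices

Let $A$ be the adjacency matrix of a uniformly random $d$-regular graph on $n$ vertices, with an independent uniform sign on each edge. Set
$$\Sigma=I-\frac{A}{K\sqrt d},\qquad \delta=\frac{\log K}{\log d}.$$

**Proposition 1.** *Fix $K\ge4$ and $d\ge3$ such that $\epsilon=6000\,\delta<1$. With probability tending to one as $n\to\infty$:*

*(i) the eigenvalues of $\Sigma$ lie in $[1-3/K,\,1+3/K]$;*

*(ii) every matrix $U$ with $\|UU^\top-\Sigma\|_*\le n^{-\epsilon}\|\Sigma\|_*$ has at least $n^{1-\epsilon}$ columns with at least $n^{1-\epsilon}$ nonzero entries each.*

*In particular, $\|\Sigma\|_0=(d+1)n$ and $\phi(\Sigma)\ge n^{2-2\epsilon}$.*

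Choosing first $K$ and then $d$ large makes the condition number arbitrarily close to 1 and the exponent arbitrarily close to 2. By Lemma 1, an arbitrarily weak sparse coupling of $r$ blocks can raise the number of loadings from $n$ to $nr^{1-2\epsilon}$. A fully dense loading matrix has $nr$.

The proof (see the Appendix) constructs a matrix which is nonnegative on all sparse vectors but has negative inner product with $\Sigma$. The next result shows that, for the factor width, the loss in the exponent has the right order.

**Proposition 2.** *If $K\ge36$ and (i) holds, then $\Sigma$ has a Gram factor whose columns have $O(n^{1-\delta/4})$ nonzero entries.*

*Proof.* Let $X=2A/(K\sqrt d)$, so that $\|X\|_{op}\le6/K\le K^{-1/2}$. Let $p$ be the Taylor polynomial of $\sqrt{1-t}$ of degree $j=\lfloor\frac12\log_d n\rfloor$. Its error on $[-1,1]$ is at most $|t|^{j+1}$. Hence
$$\Sigma=\tfrac12p(X)^2+\tfrac12I+E,\qquad \|E\|_{op}\le2\|X\|_{op}^{j+1}\le2n^{-\delta/4}.$$
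The columns of $p(X)$ have at most $2\sqrt n$ nonzero entries. Split the indices into $b=\lfloor n^{\delta/4}/4\rfloor$ nearly equal groups, with coordinate projectors $\Pi_a$. Then
$$\tfrac12I+E=\sum_a\Big(\frac{\Pi_a}{2b}+\Pi_aE\Pi_a\Big)+\sum_{a<a'}\Big(\frac{\Pi_a+\Pi_{a'}}{2b}+\Pi_aE\Pi_{a'}+\Pi_{a'}E\Pi_a\Big).$$
Each term involves at most two groups, and is positive semidefinite because $\|E\|_{op}\le1/(2b)$. Factor the terms separately. $\square$

## 4. Worst case for given rank and sparsity

**Proposition 3.** *There is a constant $c>0$ such that, for all $2\le r\le k$,*
$$c\,\frac{r^{3/2}k^{1/2}}{\log^2r}\le\Phi(k,r)\le r^{3/2}k^{1/2}.$$

Thus $k$ loadings always suffice when $r\le k^{1/3}$, and no multiple of $k$ suffices once $r\gg k^{1/3}\log^{4/3}k$.

For the lower bound we encode a circuit in the kernel of a sparse quadratic form, a device familiar from (Kitaev et al., 2002). On this kernel we place a moment matrix. That moment cones resist descriptions by small semidefinite blocks was shown in (Averkov, 2019). Here we also need to count the dense terms.

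**Lemma 2.** *For every power of two $D\ge2$, there is a positive definite matrix of order $O(D\log D)$, with $O(1)$ nonzero entries per row, all of whose Gram factors have at least $D$ columns with at least $D$ nonzero entries each.*

*Proof.* Identify the real trigonometric polynomials of degree less than $D$ with $\mathbb R^{2D-1}$, and define $g(\mu)$ by $\langle g(\mu),p\rangle=p(\mu)$. Run the radix-two fast Fourier transform on the values of $p$ at $4D$ equally spaced points. Let $Ep\in\mathbb R^N$ list the real and imaginary parts at all nodes of this circuit, inputs included. Then $N=O(D\log D)$.

The range of $E$ is the kernel of a matrix $B$ with $O(1)$ nonzero entries per row and column. The rows of $B$ state that the butterfly relations hold, that the inputs are real, and that the outputs at frequencies outside $(-D,D)$ vanish.

For each set $J$ of $D-1$ indices, put $\mathcal F_J=\{E^\top u:\mathrm{supp}(u)\subset J\}$. Choose $\mu_1,\dots,\mu_D$ such that the vectors $g(\mu_i)$ are linearly independent modulo every $\mathcal F_J$. This can be done one point at a time. Indeed, $\mathcal F_J$ and the vectors already chosen span at most $2D-2$ dimensions, so they are orthogonal to some polynomial $p_J\ne0$. The next point only has to avoid the zeros of the finitely many $p_J$. The matrix
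$$H=\sum_{i=1}^Dg(\mu_i)g(\mu_i)^\top$$
has rank $D$, and its range meets each $\mathcal F_J$ only at zero.

The polynomial $p^2$ has degree at most $2D-2$, so it is a linear function of its values at the $4D$ input points. As $p^\top Hp=\sum_ip(\mu_i)^2$, there is a diagonal matrix $Q$ with $E^\top QE=H$. For $t>0$, the form $Q+tI$ is positive definite on $\ker B$. By compactness of the unit sphere,
$$\Sigma_t=Q+tI+C_tB^\top B$$
is positive definite for a large enough scalar $C_t$. It has $O(1)$ nonzero entries per row.

Suppose that, for every $t>0$, some Gram factor of $\Sigma_t$ has fewer than $D$ columns with $D$ or more nonzero entries. Multiply by $E^\top$ and $E$, and group the other columns by support:
$$H+tE^\top E=H_{0,t}+\sum_JH_{J,t}.$$
All terms are positive semidefinite, $\mathrm{rank}(H_{0,t})<D$, and the range of $H_{J,t}$ lies in $\mathcal F_J$. The terms stay bounded as $t\to0$. Along a subsequence we obtain $H=H_0+\sum_JH_J$ with the same properties. Since $H_J\preceq H$, the range of $H_J$ lies in that of $H$, so $H_J=0$. Then $H=H_0$ has rank less than $D$, a contradiction. $\square$

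*Proof of Proposition 3.* Let $S$ have $n_0$ nonzero rows, and let $R$ be the correlation matrix of these variables. Its entries have magnitude at most one, so
$$n_0^2=(\mathrm{Tr}\,R)^2\le r\|R\|_F^2\le rk.$$
A Gram factor with $r$ columns has at most $rn_0$ nonzero entries. This is the upper bound.

For bounded $r$, an all-ones matrix of order $\lfloor\sqrt k\rfloor$ gives the lower bound. For large $r$, Lemma 2 provides $\Sigma$ with $\mathrm{rank}(\Sigma)\le\|\Sigma\|_0\le r$ and $D$ of order $r/\log r$. Apply Lemma 1 with $b=\lfloor\sqrt{k/r}\rfloor$. The resulting matrix has rank at most $r$, at most $rb^2\le k$ nonzero entries, and $\phi\ge bD^2$. $\square$

## 5. Approximate factors

We now ask only that
$$\|UU^\top-S\|_{op}\le\eta\|S\|_{op}.\tag{1}$$

**Proposition 4.** *(i) If $S\in S_n^+$ has at most $d$ nonzero entries per row, then (1) can be achieved with $\|U\|_0\le2n\,d^{\lceil1/(2\sqrt\eta)\rceil}$.*

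*(ii) There is a constant $c>0$ such that, for every small enough $\eta$, there is an explicit $S\in S_n^+$ with five nonzero entries per row for which (1) implies $\|U\|_0\ge n\,e^{c/\sqrt\eta}$.*

*Proof of (i).* Normalize $\|S\|_{op}=1$ and let $j=\lceil1/(2\sqrt\eta)\rceil$. In the spirit of (Lasserre & Netzer, 2007), we perturb $t$ into a sum of squares. With $T_{2j}$ the Chebyshev polynomial, set
$$q(t)=t+\frac{1+T_{2j}(1-2t)}{8j^2}.$$
This is nonnegative for $t\ge0$. It is also nonnegative for $t<0$, where $T_{2j}(1-2t)\ge1+8j^2|t|$. Hence $q=p_1^2+p_2^2$ with $p_1,p_2$ of degree at most $j$. On $[0,1]$ we have $|q(t)-t|\le\eta$. So $U=[\,p_1(S)\ \ p_2(S)\,]$ satisfies (1), and each of its columns has at most $d^j$ nonzero entries.

*Proof of (ii).* Let $m$ be the largest multiple of four with $24\eta m^2\le1$. Arrange the indices $\ell=-m+1,\dots,m$ on a cycle. Let $H_i$ be the orthogonal $2\times2$ Hadamard matrix acting on the $i$-th factor of $(\mathbb R^2)^{\otimes m}$. Put $O_0=I$ and, for $\ell>0$,
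$$O_\ell=H_1\cdots H_\ell,\qquad O_{-\ell}=H_{m-\ell+1}\cdots H_m.$$
Then $O_\ell O_{\ell'}$ is a product of exactly $\mathrm{dist}(\ell,\ell')$ distinct $H_i$, where the distance is taken on the cycle. For a symmetric matrix $C$ of order $2m$, let $\widetilde C$ have blocks $C_{\ell\ell'}O_\ell O_{\ell'}$. It has order $n=2m2^m$ and is orthogonally similar to $C\otimes I$.

Let $C_0$ be the Laplacian of the cycle with the sign of the edge $\{0,1\}$ reversed. Its least eigenvalue is $\lambda=2-2\cos(\pi/2m)\ge m^{-2}$. We take $S=\widetilde C_0-\lambda I$, so that $0\preceq S\preceq4I$.

Define symmetric signs by $s_{\ell\ell'}=-1$ when $\ell\le0<\ell'$ and $\ell'-\ell<m$, and $s_{\ell\ell'}=1$ for all other pairs $\ell\le\ell'$. For $j\le m$, let
$$(F_j)_{\ell\ell'}=s_{\ell\ell'}\big(1-\mathrm{dist}(\ell,\ell')/j\big)_+.$$
Then $F_j=\frac1j\sum zz^\top\succeq0$, where $z$ runs over the indicators of arcs of $j$ vertices, with a sign change across $\{0,1\}$. Set $C_1=2F_m-F_{m/2}$ and $W=\widetilde C_1$. The matrix $C_1$ agrees with $s$ at distances up to $m/2$, and differs from it by at most one elsewhere. Moreover,
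$$\langle W,S\rangle=-\lambda n,\qquad\|W\|_*\le3n,\qquad\|W\|_{op}\le2m.$$

Let $x=(x_\ell)$ be a unit vector with at most $w=2^{m/10}$ nonzero entries, and put $y_\ell=O_\ell x_\ell$. Then $x^\top Wx=\sum(C_1)_{\ell\ell'}\langle y_\ell,y_{\ell'}\rangle$. Replacing $C_1$ by $s$ changes each term by at most $w2^{-m/4}$.

Let $\Pi$ project on the union of the supports of the $y_\ell$ with $|\ell|\le m/4$. This union has at most $w2^{m/4}$ elements. With $y_+=\sum_{\ell>0}y_\ell$ and $y_-=\sum_{\ell\le0}y_\ell$, compare $\sum s_{\ell\ell'}\langle y_\ell,y_{\ell'}\rangle$ with
$$\|\Pi(y_+-y_-)\|_2^2+\|(I-\Pi)(y_++y_-)\|_2^2\ge0.$$
The terms differ only for pairs $\ell\le0<\ell'$ and their transposes.

- If $\ell'-\ell<m$, the difference has magnitude $2|\langle(I-\Pi)y_\ell,y_{\ell'}\rangle|$. It vanishes unless $|\ell|,\ell'>m/4$. In that case $O_\ell$ and $O_{\ell'}$ act on disjoint factors, so the entries of $|O_\ell||O_{\ell'}|$ are at most $2^{-m/4}$. The difference is at most $2w2^{-m/4}$.

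- If $\ell'-\ell\ge m$, the difference has magnitude $2|\langle\Pi y_\ell,\Pi y_{\ell'}\rangle|$. One of $|\ell|,\ell'$ is at least $m/2$, and the corresponding vector has entries bounded by $\sqrt w\,2^{-m/4}$. The difference is at most $2w2^{-m/8}$.

Therefore $x^\top Wx\ge-12m^22^{-m/40}\ge-\lambda/20$ for large $m$.

If $U$ satisfies (1), then $\|UU^\top-S\|_{op}\le\lambda/6$. Hence $\langle W,UU^\top\rangle\le-\lambda n/2$ and $UU^\top\preceq5I$. The columns with at most $w$ nonzero entries contribute at least $-\lambda n/4$ to this inner product in total. Each other column contributes at least $-10m$. There are thus at least $n/(40m^3)$ such columns, and $\|U\|_0\ge n2^{m/10}/(40m^3)$. $\square$

## 6. Discussion

*The mixed penalty.* Every $S_0\in S_n^+$ is a possible output of the covariance estimator of (Richard et al., 2012) with trace norm weight $\tau$ and $\ell_1$ weight $\gamma$. It is obtained from the observation $S_0+\frac\tau2I+\frac\gamma2\mathrm{sgn}(S_0)$. Proposition 3 therefore gives the worst-case cost of turning that estimate into a loading matrix.

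*Asymmetric factorizations.* The lower bounds concern uncorrelated latent variables, and $\Sigma=\Sigma\cdot I$ is of course a sparse factorization. They do extend to factorizations that nearly attain the trace norm, as in (Srebro et al., 2005). Let $\Sigma=UV^\top$ be as in Proposition 1, with
$$\tfrac12(\|U\|_F^2+\|V\|_F^2)\le(1+n^{-\epsilon})\|\Sigma\|_*.$$
For $Z=(U+V)/2$ and $Y=(U-V)/2$, we have $ZZ^\top-\Sigma=YY^\top$ and $\|Y\|_F^2\le n^{-\epsilon}\|\Sigma\|_*/2$. Hence $\|U\|_0+\|V\|_0\ge\|Z\|_0\ge n^{2-2\epsilon}$.

*Remaining gaps.* The constant 6000 has not been optimized, so Proposition 1 says nothing about moderate degrees. Lemma 2 gives no control of the condition number. We do not know whether the factor $\log^2r$ in Proposition 3 can be removed.

## Appendix - Proof of Prop. 1

The decomposition of small subgraphs into long paths follows (Arora et al., 2006; Charikar et al., 2009). Matrices of self-avoiding paths appear in (Massoulié, 2014), and the coloring device comes from (Alon et al., 1995). Step 4 is what allows supports of nearly linear size.

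All limits are taken with $K,d$ fixed, and $\|\cdot\|$ is the Euclidean or operator norm. Set
$$\rho=\frac{4K}{\sqrt d},\quad\beta=3\sqrt d,\quad L=\lceil5\log_dn\rceil,\quad h=\lfloor100\,\delta\log_dn\rfloor,$$
$$\Lambda=n^{25\delta},\quad M=\lfloor n/\Lambda^{200}\rfloor,\quad w=\lfloor M/\Lambda^5\rfloor.$$
Then $\rho\beta=12K$, and $w\ge n^{1-\epsilon}$ for large $n$. Since $131K\le K^{4.6}$ and $2\rho\le d^{-2/5}$,
$$L^2(131K)^L=o(\Lambda),\qquad(2\rho)^L\le n^{-2},\qquad\beta^{-h}=O(\Lambda^{-2}).\tag{2}$$

**Step 1: the graph.** With high probability, every set of $v\le M$ vertices spans at most $(1+\frac1{6h})v$ edges. To see this, use the configuration model, which is simple with probability bounded away from zero. Let $f$ be the least integer exceeding $(1+\frac1{6h})v$, so that $v<f\le2v$. Exposing the half-edges of a set one at a time bounds the failure probability for size $v$ by
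$$\binom nv\binom{dv}f\Big(\frac{2v}n\Big)^f\le d^{3v}\Big(\frac vn\Big)^{f-v}\le d^{-v}\Lambda^{-100}.$$
The last inequality uses $f-v\ge\frac12+\frac v{12h}$ and $v/n\le\Lambda^{-200}$. The sum over $v$ tends to zero.

In particular, no ball of radius $h$ contains two cycles, since this would give at most $4h+1$ vertices spanning more edges than vertices. We use the following theorem of (Mohanty et al., 2020): for fixed $d$, if every ball of radius $R\gg(\log\log n)^2$ in a $d$-regular graph contains at most one cycle, then a uniformly random signing has norm at most $2\sqrt{d-1}+o(1)$ with high probability. Thus $\|A\|\le\beta$ with high probability, which proves (i).

The expected number of vertices on cycles of length at most $2h$ is $O(d^{2h})=o(n)$. Delete all edges at these vertices and call the result $G$. It has girth greater than $2h$ and, with high probability, $(1-o(1))dn/2$ edges. Its signed adjacency matrix $A_0$ satisfies $\|A_0\|\le\|A\|$. From now on the graph is fixed and only the signs are random.

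An *ear* of a subgraph is a path with $2h$ edges whose interior vertices have degree two in that subgraph. Every nonempty subgraph of $G$ on at most $M$ vertices has an ear or a vertex of degree at most one. Indeed, consider a component of minimum degree at least two, with $v$ vertices and $f$ edges. If it is a cycle, the girth provides an ear. Otherwise, suppressing its vertices of degree two leaves a multigraph of minimum degree at least three, which has at most $3(f-v)\le f/(2h)$ edges. One of them comes from at least $2h$ original edges, and these contain an ear.

Consequently, for $|V|\le M$, the induced graph $G[V]$ can be built in stages. Each stage adds either a vertex with at most one existing neighbor or the interior of an ear. The *time* of a vertex is the stage at which it is added. Every vertex has at most two neighbors of earlier or equal time. Orienting edges toward earlier times, with ties broken arbitrarily, gives a matrix with row sums at most $2$ and column sums at most $d$. So the signed adjacency matrix $A_V$ of $G[V]$ satisfies
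$$\big\||A_V|\big\|\le2\sqrt{2d}\le\beta.\tag{3}$$

**Step 2: the test matrix.** A *path* has distinct vertices, and the sign of a walk is the product of its edge signs. For any vertex set $V$, let $P_\ell[V]_{uv}$ be the sum of the signs of the paths of length $\ell$ from $u$ to $v$ in $G[V]$. Define
$$W[V]=\sum_{\ell=0}^L\rho^\ell P_\ell[V],$$
and write $W$ when $V$ is the whole vertex set.

Color the vertices independently and uniformly with $\ell+1$ colors. A walk of length $\ell$ sees every color with probability $(\ell+1)!/(\ell+1)^{\ell+1}\ge e^{-\ell-1}$ if it is a path, and with probability zero otherwise. By inclusion-exclusion, the signed count of the walks that see every color is
$$\sum_T(-1)^{\ell+1-|T|}\,\Pi_T(A_0\Pi_T)^\ell,$$
where $\Pi_T$ projects on the vertices of $V$ with color in $T$. Taking expectations gives
$$\|P_\ell[V]\|\le(2e)^{\ell+1}\|A\|^\ell.\tag{4}$$
By (2), $\|W\|=o(\Lambda)$ whenever $\|A\|\le\beta$.

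We also have $\mathrm{Tr}\,W=n$ and
$$\langle W,A\rangle=\rho\|A_0\|_0+\sum_C2|C|\rho^{|C|-1}\mathrm{sign}(C),$$
where $C$ runs over the cycles of $G$ of length at most $L+1$. The signs of distinct cycles are centered and uncorrelated. The variance is therefore at most $\sum_{\ell\le L}2(\ell+1)n(d\rho^2)^\ell\le n\Lambda^2=o(n^2)$. With high probability,
$$\langle I+W,\Sigma\rangle=2n-(1+o(1))\frac{\rho dn}{K\sqrt d}=-(2+o(1))n.\tag{5}$$

**Step 3: positivity on small subgraphs.** We show that, for large $n$ and all choices of signs,
$$W[V]\succeq-\tfrac14I\qquad\text{whenever }|V|\le M.\tag{6}$$
Fix a construction of $G[V]$ as in Step 1. Call a nonbacktracking walk *bad* if it contains $h$ consecutive edges of a single ear of the construction, and *good* otherwise.

Good walks are paths. Indeed, a nonbacktracking walk that repeats a vertex contains a cycle as a consecutive subwalk. A vertex of latest time on this cycle is interior to an ear, and the whole ear then lies on the cycle. Wherever the subwalk starts, it contains $h$ consecutive edges of this ear.

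Along a good walk, the times are first nonincreasing and then nondecreasing. Otherwise the walk would enter some stage from an earlier vertex and leave it for an earlier vertex, which requires backtracking or crossing a whole ear. Reading the walk from both ends, we find at most $(\ell+1)2^\ell$ good walks of length $\ell$ between two given vertices.

Let $N_\ell=N_\ell^{\rm good}+N_\ell^{\rm bad}$ count the nonbacktracking walks of length $\ell$, without signs. Let $Y$ count those of length $h$ that stay in one ear. Such a walk is determined by its first directed edge, so $\|Y\|\le d$. Entrywise,
$$N_\ell^{\rm bad}\le\sum_{i+j=\ell-h}|A_V|^i\,Y\,|A_V|^j.$$
Using (2) and (3), we obtain
$$\sum_{\ell\le L}\rho^\ell\|N_\ell^{\rm bad}\|\le(L+1)^2d\,\beta^{-h}(12K)^L=o(1/\Lambda),$$
$$\rho^L\|N_L^{\rm good}\|\le n(L+1)(2\rho)^L=o(1/\Lambda).$$
Thus $\rho^L\|N_L\|=o(1/\Lambda)$. We also have $\sum_{\ell<L}\rho^\ell\|N_\ell\|\le\Lambda$ and, entrywise, $N_{jL+i}\le N_L^jN_i$. It follows that $\sum_{\ell\ge L}\rho^\ell\|N_\ell\|=o(1)$.

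Let $B_\ell$ be the signed version of $N_\ell$. We have shown that $R(t)=\sum_{\ell\ge0}t^\ell B_\ell$ converges on $[0,\rho]$ and that $\|R(\rho)-W[V]\|=o(1)$, uniformly in $V$ and in the signs.

Let $\Delta$ be the degree matrix of $G[V]$. The recurrences $B_1A_V=B_2+\Delta$ and $B_\ell A_V=B_{\ell+1}+B_{\ell-1}(\Delta-I)$ for $\ell\ge2$ give the classical identity
$$R(t)\big(I-tA_V+t^2(\Delta-I)\big)=(1-t^2)I.$$
The symmetric matrix in parentheses is invertible throughout $[0,\rho]$ and equals $I$ at zero. It is therefore positive definite, and so is $R(\rho)$. This proves (6).

**Step 4: paths that leave a small subgraph.** Fix a unit vector $x$ with $\|x\|_0\le w$, and put $\theta=\Lambda/\sqrt M$. For a set $V$ and a vertex $v$, define
$$\alpha_V(v)=\sum\rho^i|x_{v_0}|,$$
where the sum is over the paths $v_0,\dots,v_i=v$ with $i\le L$ and $v_0,\dots,v_{i-1}\in V$. This quantity increases with $V$.

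Start with $V=\mathrm{supp}(x)$. As long as some $v\notin V$ has $\alpha_V(v)>\theta$, add it to $V$. If $|V|$ reached $M$, then (3) would give
$$(M-w)\theta^2\le\sum_{v\in V}\alpha_V(v)^2\le\Big(\sum_{i\le L}(\rho\beta)^i\Big)^2=o(\Lambda^2),$$
which is false for large $n$. The process thus stops with $|V|<M$ and $\alpha_V\le\theta$ outside $V$. The set $V$ does not depend on the signs.

The difference $Z=x^\top(W-W[V])x$ is a sum over the paths $v_0,\dots,v_\ell$ that leave $V$ and have both ends in $\mathrm{supp}(x)$. Write $Z=\sum Z_{ij}$, where $v_i$ is the first vertex outside $V$ and $j=\ell-i-1\ge0$. There are at most $L^2$ terms.

Color the vertices red or blue, independently and uniformly. With probability $2^{-\ell-1}$, the vertices $v_0,\dots,v_i$ are red and the others on the path are blue. Conversely, a red path joined by an edge to a blue path is a path. Hence
$$Z_{ij}=2^{\ell+1}\rho^{j+1}\,\mathbb E_{\rm color}\sum_{\substack{v\text{ red},\ v\notin V\\ v'\text{ blue}}}a(v)\,(A_0)_{vv'}\,b(v').$$
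Here $a(v)$ is the sum of $\rho^ix_{v_0}\mathrm{sign}(v_0,\dots,v_i)$ over the red initial segments ending at $v$, and $b=P_j[\text{blue}]\,x$. In particular, $|a(v)|\le\alpha_V(v)\le\theta$.

Inside the expectation, insert the indicator of $\|b\|\le(2e)^{j+1}\beta^j$, and call the resulting total $Z'$. By (4), $Z'=Z$ whenever $\|A\|\le\beta$.

Say that $X$ has parameter $\sigma$ if $\mathbb Ee^{tX}\le e^{t^2\sigma^2/2}$ for all $t$. By Hölder's inequality, parameters add under sums, whatever the dependence. For a fixed coloring, $a$, $b$ and the indicator depend only on the signs of monochromatic edges. Given these signs, the inner sum is a linear combination of independent signs, with squared coefficients summing to at most $\theta^2d\|b\|^2$. Each modified $Z_{ij}$ therefore has parameter
$$2^{\ell+1}(2e\rho\beta)^{j+1}\theta\le2(131K)^L\theta.$$
By (2), $Z'$ has parameter $\Lambda\theta=\Lambda^2/\sqrt M$, so
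$$\mathbb P(Z'<-\tfrac14)\le\exp\big(-M/(32\Lambda^4)\big).$$

The $w$-sparse unit vectors have a $1/(8n)$-net of size at most $n^{3w}$, and $w\log n=o(M/\Lambda^4)$. A union bound and (6) show that, with high probability, $x^\top Wx\ge-1/2$ on this net. Since $\|W\|\le n$, it follows that
$$x^\top(I+W)x\ge0\qquad\text{for all }x\text{ with }\|x\|_0\le w.\tag{7}$$

**Step 5: counting columns.** Let $U$ be as in (ii), and recall that $\|\Sigma\|_*=n$. From (5) and $\|I+W\|\le\Lambda=o(n^\epsilon)$, we get $\langle I+W,UU^\top\rangle\le-n$ for large $n$.

Let $H$ be the sum of $uu^\top$ over the columns $u$ of $U$ with more than $w$ nonzero entries. By (7), $\langle I+W,H\rangle\le-n$, so $\mathrm{Tr}\,H\ge n/\Lambda$. If $\Pi$ is the orthogonal projector on the range of $H$, then
$$\frac n\Lambda\le\mathrm{Tr}\,H\le\langle\Pi,UU^\top\rangle\le2\,\mathrm{rank}(H)+n^{1-\epsilon}.$$
Thus $U$ has at least $n/(4\Lambda)\ge n^{1-\epsilon}$ columns with more than $w\ge n^{1-\epsilon}$ nonzero entries. $\square$
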